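\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,enumerate,titlesec}
\usepackage[authoryear,round]{natbib}
\titleformat{\section}[block]{\large\bfseries}{\thesection.}{0.6em}{}
\titleformat{\subsection}[block]{\normalsize\bfseries}{\thesubsection.}{0.6em}{}
\titleformat{\paragraph}[runin]{\normalsize\itshape}{}{0em}{}[.]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1.}\ \ignorespaces}{\hfill$\square$\par\medskip}
\newcommand{\ppart}[1]{\par\noindent\textit{Part (#1).}\ \ignorespaces}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ \ignorespaces}
\DeclareMathOperator{\RV}{RV}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
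\newcommand{\Real}{\mathbb{R}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\begin{center}
{\large\bfseries Any Unbounded Covariate Identifies Tail Heaviness\\ in Binary Choice Models}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{ABSTRACT}

\medskip
\noindent Existing results identify the tail index of the error in a binary choice model through a covariate with a Pareto tail.
We show that no such covariate is needed.
One estimator, free of tuning parameters, recovers the index for every covariate that is unbounded above, and this condition is necessary.
We also construct a test that controls size in finite samples over a class containing probit and logit and is consistent against every polynomial tail.
For every eventually monotone covariate density it attains the exact order of the minimax detection boundary, which is polynomial in the sample size if and only if the density decays at most exponentially.

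\medskip
\noindent\textbf{KEYWORDS:} Binary choice; identification; tail index; minimax testing.

\section{Introduction}

Probit and logit are the default models for binary decisions, and both give the latent error a thin tail.
The assumption affects more than fit.
\citet{KT} show that the tail of the error, relative to that of the regressor, governs how fast the parameters of such models can be estimated.
It is therefore useful to know which data can reveal that tail, and how precisely.

The question is easiest to pose in the threshold model $Y_i=I(X_i-\varepsilon_i\ge0)$ with $\varepsilon_i$ independent of $X_i$, where
\begin{equation}\label{eq:q}
q(x)=\Prob(Y_i=0\mid X_i=x)
\end{equation}
is the survival function of the error.
\citet{JLWX}, henceforth JLWX, work with $q$ directly.
They ask whether it decays like $x^{-1/\xi}$ for some $\xi>0$ or faster than every power, a case we label $\xi=0$.
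Their Theorem 1 shows that if $X_i$ has a smooth Pareto-type density with extreme value index $\lambda>0$, then $X_i\mid Y_i=0$ has extreme value index $\lambda\xi/(\lambda+\xi)$, so that $\xi$ can be recovered.
If $X_i$ is thin-tailed, the conditional index is zero in both regimes.
JLWX conclude that a heavy-tailed covariate is the source of identification.
Normal, exponential, lognormal and count covariates are then all excluded.

We show that the failure belongs to the conditional index and not to the data.
The law of $X_i\mid Y_i=0$ involves the product of $q$ and the covariate density, so a thin density masks $q$.
The share of zeros among observations with similar covariate values is not masked in this way.
Three results follow from using that share.

First, Theorem \ref{thm:ident} removes the tail condition on the covariate.
Under random sampling, a single estimator converges to $\xi$ almost surely whenever $X_i$ is unbounded above, and $\xi$ is not identified otherwise.
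The covariate needs no density and no domain of attraction, and $q$ needs neither continuity nor regular variation.
The theorem also covers dependent and trending covariates.

Second, Theorem \ref{thm:test} gives a test whose size is at most $\alpha$ for every sample size and every configuration of covariate values.
The test is consistent against every $\xi\in(0,\infty)$ for every unbounded covariate.
By comparison, the test of JLWX has a pointwise asymptotic size guarantee, and its asymptotic power is below one at every alternative.
Our null hypothesis includes an envelope on the shape of the tail.
Proposition \ref{prop:limits} shows that a consistent test must restrict their null in some such way.

Third, Theorem \ref{thm:rate} determines what the covariate tail does control, namely the smallest detectable $\xi$.
We obtain the minimax detection boundary up to constant factors for every eventually nonincreasing density, and our test attains it without knowing the density.
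A lognormal covariate yields the same exponent as a Pareto covariate, and an exponential covariate still yields a polynomial rate.

\paragraph{Related literature}
The closest results are those of JLWX, whose test uses the fixed-$k$ theory of \citet{MW}, and \citet[Proposition 2.2]{LW}, who express $1/\xi$ as a difference of two conditional Pareto exponents.
Both require a regularly varying covariate.
That $q$ is determined on the support of the covariate is elementary, and large support is a familiar identifying condition \citep{Manski88,Lewbel}.
The content of Theorem \ref{thm:ident} is that one statistic finds the informative part of the tail under every design.

Our test combines several known devices.
Simultaneous binomial bounds over all runs of ordered covariate values are used by \citet{DDHPZ} for monotone binary regression.
Multiscale tests of convexity in Gaussian models are developed by \citet{DS} and \citet{BHL}.
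Our null class is defined by the convex transform order of \citet{vanZwet}, and \citet{Rodionov} also separates tail classes by a reference law, for directly observed data.
Our pilot step is a weighted maximum score rule \citep{Manski75}, equivalently a level set of an isotonic regression \citep{GJ}.
The lower bound uses the tail perturbation method of \citet{HW}; see also \citet{Drees}.
Apart from JLWX and \citet{LW}, these papers do not treat the tail index of a choice probability.

\paragraph{Organization}
Section \ref{sec:ident} treats identification, Section \ref{sec:inf} the test and its optimality, and Section \ref{sec:conc} concludes.
The Appendix contains the proofs.

\paragraph{Notation}
Write $Z_i=1-Y_i$ and $H=-\log q$, and call an observation with $Y_i=0$ a zero.
The law of $X_i$ is $F_X$, and $\RV_\theta$ is the class of functions regularly varying at infinity with index $\theta$.
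We use $1/0=\infty$, $1/\infty=0$ and $u_+=\max(u,0)$.
The symbol $\asymp$ denotes equality up to positive constant factors.
All statements concern the right tail, and the left tail is handled by passing to $(1-Y_i,-X_i)$.

\section{Identification of Tail Heaviness}\label{sec:ident}

We first state the assumption and the estimator, then the identification result, and then its implication for models with additional covariates.

\subsection{Assumption and Estimator}

\begin{assumption}[Tail and Sampling Conditions]\label{ass:main}\leavevmode
\begin{enumerate}[(i).]
\item The function $q$ is measurable and positive for large $x$, and $H(x)/\log x\to1/\xi$ as $x\to\infty$ for some $\xi\in[0,\infty]$.
\item For every $i$, $\Prob(Y_i=0\mid X_1,\ldots,X_i,Y_1,\ldots,Y_{i-1})=q(X_i)$.
\end{enumerate}
\end{assumption}

Part (i) contains the three cases in Assumption 1(iii) of JLWX.
If $q\in\RV_{-1/\xi}$ it holds with the same $\xi$, and if $q\in\RV_0$ it holds with $\xi=\infty$ \citep[Proposition 1.3.6]{BGT}.
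Their remaining case, $\Gamma$ variation, implies $q(2x)/q(x)\to0$.
Iterating this along $x,2x,4x,\ldots$ and using $q\le1$ gives $\xi=0$.
Part (ii) holds under random sampling and also allows $X_i$ to depend on the past in any way.
Their Assumption 1(ii), the tail condition on the covariate, has no counterpart here.

Divide the right tail into blocks $B_j=(e^j,e^{j+1}]$, $j\ge1$.
Among the first $n$ observations, let $N_{j,n}$ be the number with $X_i\in B_j$ and $K_{j,n}$ the number of those that are zeros.
Let $J_n$ be the largest $j$ with $K_{j,n}\ge1$, and define
\begin{equation}\label{eq:est}
\widehat\xi_n=\frac{J_n}{\log\left(N_{J_n,n}/K_{J_n,n}\right)},
\end{equation}
with $\widehat\xi_n=0$ if there is no such $j$.
Thus the estimator locates the last block containing a zero and compares its position with its share of zeros.

\subsection{The Identification Result}

Let $\mathcal E=\{\sup\{X_i:Y_i=0,\ i\ge1\}=\infty\}$ be the event that zeros occur arbitrarily far out.

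\begin{theorem}\label{thm:ident}
Suppose Assumption \ref{ass:main} holds.
\begin{enumerate}[(a).]
\item $\widehat\xi_n\to\xi$ almost surely on $\mathcal E$.
\item Suppose the sample is i.i.d.
If $F_X$ has an infinite right endpoint, then $\Prob(\mathcal E)=1$, so $\widehat\xi_n\to\xi$ almost surely.
If the endpoint is finite, the law of $(Y_i,X_i)$ is compatible with every $\xi\in[0,\infty]$.
\item Suppose $\xi>0$ and $\Prob(\mathcal E)<1$, and hold fixed the conditional law of each $X_i$ given the past.
For every $\xi'\in[0,\xi)$ there is a choice probability $q^*$ with index $\xi'$ such that no estimator is consistent at both $q$ and $q^*$.
\end{enumerate}
\end{theorem}

Part (b) replaces the covariate condition of JLWX by a necessary and sufficient one.
It covers the two configurations they single out as failures, a slowly varying $q$ and a thin-tailed covariate, in their Theorem 1(c) and (d).
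Their formulas for the conditional extreme value index remain correct, but $\xi$ is recovered in both cases by another statistic.
Parts (a) and (c) give the corresponding criterion without random sampling.

The last block may contain a single zero, so its share of zeros need not estimate $q$ consistently even in ratio.
The proof shows instead that, in all remote blocks and at all sample sizes simultaneously, a nonzero count is within a factor $j^2$ of the sum of its conditional probabilities.
That factor is negligible on the scale of \eqref{eq:est}.
The resulting convergence can be logarithmic, and Section \ref{sec:inf} uses the data more efficiently.

\begin{remark}[Covariates in logarithms]
Remark 2 of JLWX advises that a Pareto covariate enter in levels, because its logarithm is exponential.
By Theorem \ref{thm:ident}, a model written in the logarithm can be examined as it stands, with $X_i$ taken to be the logarithm.
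\end{remark}

\subsection{Multiple Covariates}

Let $Y_i=I\{m(X_i)+V_i-\varepsilon_i\ge0\}$, where $V_i$ is the contribution of the other covariates and $\varepsilon_i$ is independent of $(X_i,V_i)$ with survival function $S>0$.

\begin{proposition}\label{prop:multi}
Suppose $-\log S(t)/\log t\to1/\xi_S$ with $\xi_S\in[0,\infty)$ and $\log m(x)/\log x\to\kappa\in(0,\infty)$.
Suppose also that, for some $z_0$, $\sup_{x>z_0}\E[|V_i|^p\mid X_i=x]<\infty$ for every $p\in(0,1/\xi_S)$.
Then Assumption \ref{ass:main}(i) holds with $\xi=\xi_S/\kappa$.
\end{proposition}

For a thin-tailed error, Proposition 2(b) of JLWX needs $V_i$ to be bounded and its conditional law to stabilize smoothly in the tail.
Those conditions deliver $\Gamma$ variation.
Theorem \ref{thm:ident} needs only the order of decay, for which conditional moments suffice.

\section{Inference}\label{sec:inf}

Section \ref{sec:test} constructs the test, Section \ref{sec:power} derives the detection boundary, and Section \ref{sec:limits} explains why two features of the construction cannot be dropped.

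\subsection{The Test}\label{sec:test}

Fix $t_0>0$ and a continuous nonincreasing envelope $b:[t_0,\infty)\to[0,\infty)$, and let $\xi_0=\lim_{t\to\infty}b(t)$.
The leading case is $\xi_0=0$.
Define the increasing convex bijection of $\Real$
\[
\Psi(t)=\int_{t_0}^t\exp\left\{\int_{t_0}^{\max(u,t_0)}b(v)\,dv\right\}du,
\]
which satisfies $\log\Psi(t)/t\to\xi_0$.
The null class $\mathcal N(b)$ consists of all $q$ such that $H(x)\to\infty$ and $\{x:H(x)\ge t_0\}$ is an interval on which $\Psi\circ H$ is finite and convex.
The values of $q$ above $e^{-t_0}$ are unrestricted.

To interpret the class, suppose $H$ is twice differentiable with $H'>0$, and let $a_q=1/H'$ be the reciprocal hazard.
Where $H>t_0$,
\begin{equation}\label{eq:curv}
(\Psi\circ H)''=\Psi'(H)\,(H')^2\,\{b(H)-a_q'\},
\end{equation}
so the null says that $a_q'\le b(H)$.
With $b=0$ it says that the tail of $q$ is log-concave, as it is under probit and logit with any intercept and any positive slope.
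Every nonincreasing $q$ satisfying the von Mises condition $a_q'\to0$, which JLWX use to verify their null, lies in $\mathcal N(b)$ for some $t_0$ and some $b$ with $\xi_0=0$.
Conversely, under the null $\Psi\circ H$ grows at least linearly, so $\liminf H(x)/\log x\ge1/\xi_0$.

A window is a bounded interval $W$ containing $N_W\ge1$ observations from a given sample, of which $K_W$ are zeros.
Write $\av{u}{W}$ for the average of $u(X_i)$ over these observations.
For a constant $L>0$, we bound $\av{q}{W}$ by
\begin{equation}\label{eq:bounds}
\underline q_W=\frac{(\sqrt{K_W}-\sqrt L)_+^2}{N_W},\qquad
\overline q_W=\frac{(\sqrt{K_W}+\sqrt L)^2}{N_W}.
\end{equation}
For an affine function $\ell$, let $q_\ell=\exp\{-\Psi^{-1}(\ell)\}$.
Four disjoint windows $W_0,W_1,W_2,W_3$, ordered from left to right, form a \emph{violation} if $\overline q_{W_0}\le e^{-t_0}$ and some affine $\ell$ satisfies
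\begin{equation}\label{eq:viol}
\av{q_\ell}{W_1}<\underline q_{W_1},\qquad
\av{q_\ell}{W_2}>\overline q_{W_2},\qquad
\av{q_\ell}{W_3}<\underline q_{W_3}.
\end{equation}
The window $W_0$ certifies that the tail has begun.
The other three certify that $\Psi\circ H$ lies below, above, and again below a line, which convexity forbids.
Because $q_\ell$ is averaged over the same covariate values as $q$, wide windows cause no smoothing bias.

Fix $\alpha\in(0,1)$ and $\rho>0$.
The test $\varphi_n$ rejects if either of two steps finds a violation.

\emph{Scan step.}
Use the full sample, all windows whose endpoints are sample values of the covariate and belong to the window, and $L=\log(4n^2/\alpha)$.

\emph{Targeted step.}
Use the first $n_1=\lfloor n/2\rfloor$ observations as a pilot.
For each integer $j\ge1$, let $y_j$ be the largest maximizer over $y\in\{-\infty,X_1,\ldots,X_{n_1}\}$ of
\begin{equation}\label{eq:score}
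\sum_{i\le n_1}(Z_i-e^{-j})\,I(X_i\le y),
\end{equation}
which estimates the point where $q$ falls to $e^{-j}$.
Set
\[
R_j=e^{-2\rho j}\sum_{i\le n_1}Z_i\,I(X_i>y_{j+3}),\qquad
L_j=\log\frac{16R_j}{\alpha(1-e^{-2\rho})}.
\]
For each $j$ with $R_j\ge1$ and $-\infty<y_j<y_{j+3}$, cut $(y_j,y_{j+3}]$ into six equal half-open pieces and take the first, second, fourth and sixth as $W_0,\ldots,W_3$.
Check these windows on the remaining $n-n_1$ observations with $L=L_j$, skipping $j$ if one of them is empty.

The test is invariant to increasing affine transformations of the covariate.
The scan step handles arbitrary designs.
The targeted step examines only $O(\log n)$ quadruples, and it spends most of its error probability on the deepest levels that the data support.
This allocation is what avoids a logarithmic loss in Theorem \ref{thm:rate}.

\begin{theorem}\label{thm:test}\leavevmode
\begin{enumerate}[(a).]
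\item Suppose that, given $X_1,\ldots,X_n$, the outcomes are independent and $Y_i=0$ has probability $q(X_i)$.
Then $\Prob(\varphi_n=1\mid X_1,\ldots,X_n)\le\alpha$ for every $n$ and every $q\in\mathcal N(b)$.
\item Suppose the sample is i.i.d., $F_X$ has an infinite right endpoint, and Assumption \ref{ass:main}(i) holds with $\xi_0<\xi<\infty$.
Then $\Prob(\varphi_n=1)\to1$.
\end{enumerate}
\end{theorem}

Part (a) is uniform over the null class and over all covariate laws.
With $\xi_0=0$, part (b) gives consistency against every polynomial tail.
A positive $\xi_0$ gives a test of $\xi\le\xi_0$, the kind of hypothesis that separates the estimation regimes in Proposition 1 of JLWX.

\subsection{Power}\label{sec:power}

We now ask how small $\xi$ can be while remaining detectable.
Fix positive constants $A$, $\sigma$, $\bar x$ and $\bar\xi$.
For $\xi>0$, let $\mathcal A(\xi)$ consist of all $q$ of the following form.
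For some $x_0\in[-\bar x,\bar x]$, $H<t_0$ on $(-\infty,x_0)$, and on $[x_0,\infty)$ the function $H$ is the inverse of a twice continuously differentiable $U:[t_0,\infty)\to[x_0,\infty)$ with $U'>0$ and
\begin{equation}\label{eq:alt}
\left|\frac{U''(t)}{U'(t)}-\xi\right|\le Ae^{-\rho t}\quad(t\ge t_0),\qquad
\lim_{t\to\infty}e^{-\xi t}U'(t)=\sigma .
\end{equation}
Since $U''/U'=a_q'\circ U$, the first condition is the second-order von Mises bound $|a_q'-\xi|\le Aq^\rho$.
It implies that the limit in the second condition exists, and $\sigma$ fixes its value.
Thus $q\in\RV_{-1/\xi}$ is asymptotically generalized Pareto with shape $\xi$ and scale $\sigma$.

Suppose $F_X$ has a positive nonincreasing density $f$ on $(z_0,\infty)$ for some $z_0>0$.
This covers every covariate in Theorem 1 of JLWX, including the thin-tailed ones in its part (d).
Define
\begin{equation}\label{eq:delta}
D_n(t)=ne^{-(1+2\rho)t}f(\sigma t),\qquad
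t_n=\sup\{t>z_0/\sigma:D_n(t)\ge1\},\qquad
\delta_n=e^{-\rho t_n}.
\end{equation}
Because $f>0$, we have $t_n\to\infty$ and $\delta_n\to0$.

\begin{theorem}\label{thm:rate}
Suppose the sample is i.i.d., $F_X$ is as above, and $0\le b(t)\le Ae^{-\rho t}$.
For every $\beta\in(0,1)$ there are constants $0<c_*<C_*<\infty$ such that the following hold for all large $n$.
\begin{enumerate}[(a).]
\item $\Prob(\varphi_n=1)\ge1-\beta$ for every $q\in\mathcal A(\xi)$ with $C_*\delta_n\le\xi\le\bar\xi$.
\item If $0<\xi\le c_*\delta_n$, every test of level $\alpha$ on $\mathcal N(b)$ has power at most $\alpha+\beta$ at some $q\in\mathcal A(\xi)$.
\end{enumerate}
\end{theorem}

The test $\varphi_n$ uses none of $f$, $\sigma$, $\bar x$ and $\xi$, whereas the tests in part (b) may use all of them.
The optimality is among all tests, and not only among those based on a fixed number of extremes.

Formula \eqref{eq:delta} has a simple reading.
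An index $\xi$ emerges from the second-order term only at depths $t$ where $e^{-\rho t}$ is of order $\xi$ or smaller.
That depth is reached near $x=\sigma t$, where an interval of unit length contains about $ne^{-t}f(\sigma t)$ zeros.
Detection requires about $\xi^{-2}$ of them.
Table \ref{tab:rates} evaluates the formula.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Covariate & Tail of the density & Order of $\delta_n$\\
\midrule
Pareto, Student-$t$ & $f(x)\asymp x^{-1-1/\lambda}$ & $\{(\log n)^{1+1/\lambda}/n\}^{\rho/(1+2\rho)}$\\
Lognormal & $\log f(x)=o(x)$ & $n^{-\rho/(1+2\rho)+o(1)}$\\
Exponential, logistic & $f(x)\asymp e^{-x}$ & $n^{-\rho/(1+2\rho+\sigma)}$\\
Standard normal & $f(x)\asymp e^{-x^2/2}$ & $\exp\{-(\rho/\sigma)\sqrt{2\log n}\}$\\
\bottomrule
\end{tabular}
\caption{The detection boundary of Theorem \ref{thm:rate}. Only the first row satisfies the covariate condition of JLWX.}\label{tab:rates}
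\end{table}

Two criteria follow from \eqref{eq:delta} and the monotonicity of $f$.
First, $\delta_n=O(n^{-c})$ for some $c>0$ if and only if $f(x)\ge e^{-Cx}$ for some $C$ and all large $x$.
Second, $\delta_n=n^{-\rho/(1+2\rho)+o(1)}$ if and only if $\log f(x)=o(x)$.
The exponent $\rho/(1+2\rho)$ is the classical one for estimating a tail index from a directly observed sample \citep{HW,Drees}.
A Pareto covariate is therefore needed neither for identification nor for the best exponent.

\subsection{Limits on Size Control}\label{sec:limits}

Our test restricts the null by an envelope, and it uses the covariate values of both outcomes.
The next result concerns tests that give up one of these features.

\begin{proposition}\label{prop:limits}
Suppose the sample is i.i.d.
\begin{enumerate}[(a).]
\item Fix $F_X$, and let $\psi_n$ be tests whose power tends to one at every $q\in\RV_{-1/\xi}$ with $0<\xi<\infty$.
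Then $\limsup_n\Prob(\psi_n=1)=1$ at some nonincreasing $q$ with $a_q'\to0$.
\item Fix $n$, and let $\psi$ be a test that depends only on $(Z_i,Z_iX_i)_{i\le n}$.
Suppose it has level $\alpha$ for every logit model with a positive slope and every $F_X$ that is exactly Pareto beyond some point.
Then its power is at most $\alpha$ at every law with $\Prob(Y_i=0)\in(0,1)$.
\end{enumerate}
\end{proposition}

Part (a) iterates the switching construction behind Theorem 3(a) of JLWX.
Their result shows that their test lacks uniform size control over the unrestricted null.
Part (a) shows that on this null even pointwise size control is incompatible with consistency, for any test.
Part (b) shows that a guarantee like Theorem \ref{thm:test}(a) cannot be obtained from the subsample of zeros, even when the null is reduced to logit.

\section{Conclusion}\label{sec:conc}

The tail index of a choice probability is identified by any covariate that is unbounded above.
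The tail of the covariate determines only how small an index can be detected, and it does so through the explicit formula \eqref{eq:delta}.
One test attains this boundary while controlling size in finite samples.

Our results are theoretical, and we report no simulations.
The bounds in \eqref{eq:bounds} are conservative, so in moderate samples with a Pareto covariate the test of JLWX may well be more powerful.
The sharp constant in Theorem \ref{thm:rate} remains open.

\appendix
\titleformat{\section}[block]{\large\bfseries}{Appendix \thesection:}{0.6em}{}
\section{Proofs}

We rely on two standard facts.
By Ville's inequality, a nonnegative right-continuous supermartingale with initial mean at most one ever reaches the level $r>0$ with probability at most $1/r$.
If $Z$ is Bernoulli with mean $p$, then
\begin{equation}\label{eq:mgf}
\E[e^{\theta Z}]\le\exp\{p(e^\theta-1)\}\qquad\text{for all }\theta\in\Real .
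\end{equation}
We begin with a lemma, whose first part is a version of the square root inequality of \citet{Okamoto}.

\begin{lemma}\label{lem:bounds}
Suppose that, given the covariates, the $Z_i$ in a window $W$ are independent with means $q(X_i)$, and let $\mu=N_W\av{q}{W}$.
\begin{enumerate}[(a).]
\item With conditional probability at least $1-2e^{-L}$, we have $|\sqrt{K_W}-\sqrt\mu|\le\sqrt L$ and hence $\underline q_W\le\av{q}{W}\le\overline q_W$.
\item Let $0<\epsilon\le1$ and $L'\ge L$.
If $|\sqrt{K_W}-\sqrt\mu|\le\sqrt{L'}$ and $\mu\epsilon^2\ge64L'$, then $e^{-\epsilon}\av{q}{W}<\underline q_W\le\overline q_W<e^{\epsilon}\av{q}{W}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial if $\mu=0$.
Otherwise, Markov's inequality and \eqref{eq:mgf} with $\theta=\log(k/\mu)$ bound both $\Prob(K_W\ge k)$ for $k\ge\mu$ and $\Prob(K_W\le k)$ for $0<k\le\mu$ by $\exp\{-k\log(k/\mu)+k-\mu\}$.
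With $s=\sqrt{k/\mu}$,
\[
k\log(k/\mu)-k+\mu-(\sqrt k-\sqrt\mu)^2=2\mu s(s\log s-s+1)\ge0 .
\]
Take $\sqrt k=\sqrt\mu\pm\sqrt L$, noting that the lower deviation is impossible when $\mu\le L$.
This proves (a).

In (b), both $\sqrt{K_W}\pm\sqrt L$ are within $2\sqrt{L'}\le\epsilon\sqrt\mu/4$ of $\sqrt\mu$.
It remains to note that $(1+\epsilon/4)^2<e^\epsilon$ and $(1-\epsilon/4)^2>e^{-\epsilon}$.
\end{proof}

\begin{proofof}{Theorem \ref{thm:ident}}
\ppart{a}
Let $Q_{j,n}=\sum_{i\le n}q(X_i)I(X_i\in B_j)$.
By Assumption \ref{ass:main}(ii) and \eqref{eq:mgf}, for each $j$ and $\theta$ the sequence
\[
\exp\{\theta K_{j,n}-(e^\theta-1)Q_{j,n}\},\qquad n\ge0,
\]
is a supermartingale starting at one.
Fix $j\ge2$ and put $r=j^2$.

Take $\theta=\log r$.
If $K_{j,n}\ge1$ and $K_{j,n}\ge rQ_{j,n}$, the exponent is at least $K_{j,n}(\log r-1)\ge\log r-1$.
By Ville's inequality this happens for some $n$ with probability at most $e/j^2$.

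Take $\theta=-1$.
If $K_{j,n}\ge1$ and $Q_{j,n}\ge rK_{j,n}$, the exponent is at least $K_{j,n}(r/2-1)\ge r/2-1$.
This happens for some $n$ with probability at most $e^{1-j^2/2}$.

Both bounds are summable in $j$.
By the Borel--Cantelli lemma, almost surely, for all large $j$,
\begin{equation}\label{eq:allblocks}
\left|\log(K_{j,n}/Q_{j,n})\right|\le2\log j\qquad\text{for every $n$ with }K_{j,n}\ge1 .
\end{equation}
The ratio $Q_{j,n}/N_{j,n}$ is an average of values of $q$ on $B_j$.
Hence $j^{-1}\log(N_{j,n}/Q_{j,n})$ lies between the infimum and the supremum of $H/j$ on $B_j$, and both tend to $1/\xi$.
On $\mathcal E$ we have $J_n\to\infty$, and $K_{J_n,n}\ge1$ by definition.
Applying \eqref{eq:allblocks} at $j=J_n$ gives $1/\widehat\xi_n\to1/\xi$.
Since $1/\widehat\xi_n\ge0$, this proves the claim for every $\xi\in[0,\infty]$.

\ppart{b}
If the endpoint is infinite, then $\Prob(Y_i=0,X_i>z)>0$ for every integer $z$, because $q$ is eventually positive.
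Each of these events occurs for some $i$ almost surely, so $\Prob(\mathcal E)=1$.
If the endpoint is finite, $q$ can be changed arbitrarily beyond it without changing the law of $(Y_i,X_i)$.

\ppart{c}
There is an integer $z\ge2$ such that the event $\mathcal E_z$ that no zero has $X_i>z$ has positive probability under $q$.
Let $q^*=q$ on $(-\infty,z]$.
For $x>z$ let $q^*(x)=\min\{q(x),x^{-1/\xi'}\}$, with $e^{-x}$ in place of $x^{-1/\xi'}$ if $\xi'=0$.
Then $q^*$ has index $\xi'$.

Generate the two data sequences together.
Use the same draw of $X_i$ as long as the pasts agree, and obtain $Z_i$ by comparing $q(X_i)$ and $q^*(X_i)$ with the same uniform variable.
Since $q^*\le q$ with equality up to $z$, induction on $i$ shows that the sequences coincide on $\mathcal E_z$.
An estimator consistent at $q$ therefore falls in any given neighborhood of $\xi$ with probability at least $\Prob(\mathcal E_z)-o(1)$ under $q^*$.
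It is not consistent at $q^*$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:multi}}
Fix $p\in(0,1/\xi_S)$.
We have $q(x)=\E[S\{m(x)+V_i\}\mid X_i=x]$ and $m(x)\to\infty$.
By Markov's inequality, for large $x$ and a constant $C_p$,
\[
\tfrac12S\{2m(x)\}\le q(x)\le S\{m(x)/2\}+C_p\,m(x)^{-p}.
\]
Hence $\kappa p\le\liminf H(x)/\log x\le\limsup H(x)/\log x\le\kappa/\xi_S$.
Let $p\uparrow1/\xi_S$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:test}}
Write $g=\Psi\circ H$.
\ppart{a}
Call a window covered if $\underline q_W\le\av{q}{W}\le\overline q_W$.
The scan step uses at most $n^2$ windows, all determined by the covariates.
By Lemma \ref{lem:bounds}(a), they are all covered except with probability $2n^2e^{-L}=\alpha/2$.

For the targeted step, condition also on the pilot outcomes.
Passing from $j$ to $j+1$ adds a nondecreasing function of $y$ to \eqref{eq:score}, so $y_{j+1}\ge y_j$.
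Hence $R_{j+1}\le e^{-2\rho}R_j$, and $\sum_{j:R_j\ge1}R_j^{-1}\le(1-e^{-2\rho})^{-1}$.
The probability that some targeted window is not covered is therefore at most $\sum_{j:R_j\ge1}8e^{-L_j}\le\alpha/2$.

Suppose four covered windows formed a violation.
Some point of $W_0$ would satisfy $H\ge t_0$, so $g$ would be convex on an interval containing $W_1$, $W_2$ and $W_3$.
By \eqref{eq:viol} there would be points $x_r\in W_r$ with $q_\ell(x_1)<q(x_1)$, $q_\ell(x_2)>q(x_2)$ and $q_\ell(x_3)<q(x_3)$.
Then $g-\ell$ is negative at $x_1$ and $x_3$ and positive at $x_2$, contradicting convexity.
So rejection has conditional probability at most $\alpha$.

\ppart{b}
Since $H(x)\sim\xi^{-1}\log x$ and $\log\Psi(t)/t\to\xi_0<\xi$, we have $g(x)\to\infty$ and $g(x)=o(x)$.
Also $g$ is bounded on bounded intervals far enough to the right.
We choose, from left to right, four disjoint closed unit intervals of positive $F_X$-probability.
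Choose $W_0$ so that $H\ge t_0+1$ on it, $W_1$ so that $M=\sup_{W_1}g<\infty$, and $W_2$ so that $g\ge M+3$ on it.
Let
\[
\ell(x)=M+1+\frac{x-\min W_1}{\max W_2-\min W_1}.
\]
As $\ell$ has positive slope and $g(x)=o(x)$, we can choose $W_3$ so that $\ell>g$ on it.
Then $q_\ell<q$ on $W_1\cup W_3$ and $q_\ell>q$ on $W_2$.

The observations in each $W_r$ are exactly those of a scan window.
By the law of large numbers and $L=O(\log n)$, both bounds in \eqref{eq:bounds} converge almost surely to $\E[q(X_i)\mid X_i\in W_r]$.
Likewise $\av{q_\ell}{W_r}\to\E[q_\ell(X_i)\mid X_i\in W_r]$.
The limits satisfy all inequalities defining a violation strictly, so $\varphi_n=1$ eventually, almost surely.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:rate}}
The letters $c$ and $C$ denote positive constants that may change from line to line.
They depend only on $t_0,A,\rho,\sigma,\bar x,\bar\xi,\alpha,\beta$ and $F_X$.
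Since $f$ is nonincreasing, for $t>z_0/\sigma$,
\begin{equation}\label{eq:D}
D_n(t)\ge e^{(1+2\rho)(t_n-t)}\ \text{ if }t<t_n,\qquad
D_n(t)\le e^{(1+2\rho)(t_n-t)}\ \text{ if }t>t_n .
\end{equation}

\ppart{a}
We show that the targeted step rejects at one particular level $j$.

\step{Step 1: Choice of the level}
Integrating \eqref{eq:alt} from $t$ to infinity gives
\begin{equation}\label{eq:Uprime}
\left|\log U'(t)-\log\sigma-\xi t\right|\le(A/\rho)e^{-\rho t}.
\end{equation}
In particular $U(t)\ge-\bar x+c(t-t_0)$.
We can thus fix an integer $j_0\ge t_0+2$ with $\sigma j_0>z_0$ and $U(j_0-1)>z_0$ for every alternative.
Let $j$ be the smallest integer $j\ge j_0$ with $Ae^{-\rho(j-1)}\le\xi/4$.
As $\xi\le\bar\xi$, we have $\xi\asymp e^{-\rho j}$ and hence $\xi(j+5)^2\le C$.
On $[t_0,j+5]$, \eqref{eq:Uprime} then yields
\[
U'(t)\asymp1,\qquad|U'(t)-\sigma|\le C(\xi t+e^{-\rho t}),\qquad|U(t)-\sigma t|\le C .
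\]
So $U(j+5)\le\sigma(j+d)$ for a constant $d\ge0$.
Define
\[
\Lambda=ne^{-j}f\{U(j+5)\},\qquad M=e^{-2\rho j}\Lambda\ \ge\ D_n(j+d).
\]
The condition $\xi\ge C_*\delta_n$ implies $t_n-j\ge\rho^{-1}\log(cC_*)$.
By \eqref{eq:D}, we can make $M$, and with it $\Lambda$, exceed any given constant by taking $C_*$ large.

\step{Step 2: Location of the windows}
Fix $k\in\{j,j+3\}$, put $s=e^{-k}$, and condition on the pilot covariates.
Let $N_+$ and $N_-$ count the pilot observations in $(U(k+\frac12),U(k+1)]$ and $(U(k-1),U(k-\frac12)]$.

If $X_i>U(k+\frac12)$, then $q(X_i)\le se^{-1/2}$, and \eqref{eq:mgf} gives
\[
\E\exp\{(Z_i-s)/2+s/10\}\le\exp\{s(1-e^{-1/2}-2/5)\}\le1 .
\]
The product of these factors, taken in increasing order of $X_i$, is a supermartingale.
If $y_k>U(k+1)$, maximality of $y_k$ implies that the sum of $Z_i-s$ over $U(k+\frac12)<X_i\le y_k$ is nonnegative.
This sum has at least $N_+$ terms, so the supermartingale reaches $e^{sN_+/10}$.
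By Ville's inequality, $y_k>U(k+1)$ has conditional probability at most $e^{-sN_+/10}$.

If $X_i\le U(k-\frac12)$, then $q(X_i)\ge se^{1/2}$, and
\[
\E\exp\{-(Z_i-s)/2+s/10\}\le\exp\{s(1-e^{1/2}+3/5)\}\le1 .
\]
If $y_k<U(k-1)$, the sum of $Z_i-s$ over $y_k<X_i\le U(k-\frac12)$ is nonpositive and has at least $N_-$ terms.
Taking the observations in decreasing order bounds the conditional probability of this event by $e^{-sN_-/10}$.

Each $N_\pm$ is binomial with mean at least $cnf\{U(j+5)\}$, so $\E[e^{-sN_\pm/10}]\le e^{-c\Lambda}$.
Thus, outside an event of probability $4e^{-c\Lambda}$,
\begin{equation}\label{eq:loc}
U(j-1)\le y_j\le U(j+1),\qquad U(j+2)\le y_{j+3}\le U(j+4).
\end{equation}
Under \eqref{eq:loc} the common length $h$ of the windows satisfies $h\asymp1$.
Define $\Lambda'=ne^{-j}f(y_{j+3})\ge\Lambda$ and $M'=e^{-2\rho j}\Lambda'\ge M$.

\step{Step 3: Size of $L_j$}
The number of pilot zeros in $(U(j+4),U(j+5)]$ is binomial with mean at least $c\Lambda$.
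By Chebyshev's inequality and \eqref{eq:loc}, outside a further event of probability $C/\Lambda$ we have $R_j\ge cM\ge1$, so level $j$ is examined.

For an upper bound, let $G(x)=\Prob(Z_i=1,X_i>x)$.
The process
\[
\frac{1}{n_1G(x)}\sum_{i\le n_1}Z_iI(X_i>x),\qquad x>z_0,
\]
is a nonnegative martingale in $x$ with mean one.
It stays below $5/\beta$ except with probability $\beta/5$, which is the ratio inequality of \citet{Daniels}.
We claim that $G(y)\le Ce^{-j}f(y)$ for $y\in[U(j+2),U(j+4)]$.
If $\xi\le1/2$, then \eqref{eq:Uprime} and $\xi H(y)\le C$ give
\[
G(y)\le f(y)\int_{H(y)}^\infty e^{-t}U'(t)\,dt\le Cf(y)e^{-(1-\xi)H(y)}\le Ce^{-j}f(y).
\]
If $\xi>1/2$, then $j$ and $y$ are bounded, so $e^{-j}f(y)\ge c$ and the claim follows from $G\le1$.
Taking $y=y_{j+3}$ gives $R_j\le CM'$, and hence
\begin{equation}\label{eq:Lj}
L':=\max\{L_j,\log(40/\beta)\}\le\log(CM').
\end{equation}

\step{Step 4: A separating line}
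On $[y_j,y_{j+3}]$ we have $H\ge j-1$, so $b(H)\le\xi/4$ and $a_q'\ge3\xi/4$.
Also $H'\asymp1$ there, and $1\le\Psi'\le e^{A/\rho}$ everywhere.
By \eqref{eq:curv}, $g=\Psi\circ H$ satisfies $g''\le-c\xi$ on this interval.
Let $\ell$ be the affine function that agrees with $g$ at $u=y_j+5h/2$ and $v=y_j+9h/2$.
For each $x$ in the interval,
\[
g(x)-\ell(x)=\tfrac12g''(\zeta)(x-u)(x-v)
\]
for some $\zeta$ in the interval.
The product $(x-u)(x-v)$ is at most $-3h^2/4$ on $W_2$ and at least $5h^2/4$ on $W_1\cup W_3$.
Since $\Psi'$ is bounded, there is $\epsilon\in(0,1]$ with $\epsilon\ge ce^{-\rho j}$ such that
\begin{equation}\label{eq:margin}
q_\ell\ge e^{\epsilon}q\ \text{ on }W_2,\qquad q_\ell\le e^{-\epsilon}q\ \text{ on }W_1\cup W_3 .
\end{equation}

\step{Step 5: Rejection}
Condition on a pilot sample for which the conclusions above hold.
Each of the four windows has probability at least $hf(y_{j+3})$, and $q\ge e^{-j-4}$ on it.
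By Chebyshev's inequality, except with probability $C/\Lambda$, the second half of the sample satisfies $N_W\av{q}{W}\ge c\Lambda'$ in all four windows.
By \eqref{eq:Lj},
\[
N_W\av{q}{W}\,\epsilon^2\ge cM'\ge64L'
\]
once $M$ is large.
Apply Lemma \ref{lem:bounds}(a) with $L'$ in place of $L$, and then Lemma \ref{lem:bounds}(b).
Except with probability $8e^{-L'}\le\beta/5$, all four windows satisfy
\[
e^{-\epsilon}\av{q}{W}<\underline q_W\le\overline q_W<e^{\epsilon}\av{q}{W}.
\]
Together with \eqref{eq:margin} this gives \eqref{eq:viol}.
Moreover $\overline q_{W_0}<e\cdot e^{-(j-1)}\le e^{-t_0}$, so the windows form a violation.
The excluded events have total probability at most $2\beta/5+4e^{-c\Lambda}+C/\Lambda$, which is below $\beta$ for large $C_*$.

\ppart{b}
Define $T$ by $Ae^{-\rho T}=\xi$, so that $T\ge t_n+\rho^{-1}\log(A/c_*)$.
For small $c_*$ and large $n$ we have $\xi\le1/4$, $T\ge1$ and $T-t_0>t_n$.
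Let $\sigma_1=\sigma\exp(\xi T+\xi/\rho)$, which lies in $[\sigma,C\sigma]$, and for $t\ge t_0$ set
\[
U_0(t)=\sigma_1(t-t_0),\qquad
U_1(t)=\sigma_1\int_{t_0}^t\exp\left\{\int_{t_0}^u(\xi-Ae^{-\rho v})_+\,dv\right\}du .
\]
For $r=0,1$, let $H_r=U_r^{-1}$ on $[0,\infty)$ and $H_r=0$ on $(-\infty,0)$, and put $q_r=e^{-H_r}$.
Since $H_0$ is affine on $[0,\infty)$ and $\Psi$ is convex, $q_0\in\mathcal N(b)$.
We have $U_1''/U_1'=(\xi-Ae^{-\rho t})_+$, which is within $Ae^{-\rho t}$ of $\xi$, and the choice of $\sigma_1$ gives $e^{-\xi t}U_1'(t)\to\sigma$.
Hence $q_1\in\mathcal A(\xi)$.

The two functions agree up to $x_T=\sigma_1(T-t_0)\ge\sigma(T-t_0)$.
At $x=U_1(T+s)$ with $s\ge0$, we have $q_1(x)=e^{-T-s}\le1/2$ and $\sigma_1\le U_1'(T+s)\le\sigma_1e^{\xi s}$.
Therefore
\[
0\le H_0(x)-H_1(x)=\int_0^s\left\{\frac{U_1'(T+v)}{\sigma_1}-1\right\}dv\le\xi s^2e^{\xi s}.
\]
The Kullback--Leibler divergence for one observation is at most the chi-squared divergence, which is
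\begin{align*}
\int_{x_T}^\infty\frac{(q_1-q_0)^2}{q_1(1-q_1)}f\,dx
&\le2f(x_T)\int_{x_T}^\infty q_1(H_0-H_1)^2\,dx\\
&\le2\sigma_1\xi^2e^{-T}f(x_T)\int_0^\infty s^4e^{-(1-3\xi)s}\,ds
\ \le\ \frac{C}{n}D_n(T-t_0).
\end{align*}
By \eqref{eq:D}, $D_n(T-t_0)\le Cc_*^{(1+2\rho)/\rho}$.
Pinsker's inequality then bounds the total variation distance between the two laws of the sample by $Cc_*^{(1+2\rho)/(2\rho)}$, which is at most $\beta$ for small $c_*$.
A test of level $\alpha$ at $q_0$ thus has power at most $\alpha+\beta$ at $q_1$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:limits}}
\ppart{a}
For a continuous $\eta:[0,\infty)\to(0,1]$, let $U_\eta(t)=\int_0^t\exp\{\int_0^u\eta(v)\,dv\}\,du$.
Put $q_\eta=\exp(-U_\eta^{-1})$ on $[0,\infty)$ and $q_\eta=1$ elsewhere.
Then $a_{q_\eta}'\circ U_\eta=\eta$, and $q_\eta\in\RV_{-1/\xi}$ if $\eta$ eventually equals $\xi$.

Start with $\eta_1=1$, $T_1=0$ and $n_0=0$.
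Suppose $\eta_l$ is nonincreasing and equals $1/l$ on $[T_l+1,\infty)$.
Choose $n_l>n_{l-1}$ so that $\psi_{n_l}$ has power at least $1-1/l$ at $q_{\eta_l}$.
Then choose $T_{l+1}\ge T_l+1$ with $n_le^{-T_{l+1}}\le1/l$.
Let $\eta_{l+1}$ agree with $\eta_l$ on $[0,T_{l+1}]$, fall linearly to $1/(l+1)$ over the next unit interval, and stay constant afterwards.

The limit $\eta$ is continuous and tends to zero, so $a_{q_\eta}'\to0$.
The functions $q_\eta$ and $q_{\eta_l}$ differ only where both are at most $e^{-T_{l+1}}$.
Their laws for $n_l$ observations are therefore within $1/l$ in total variation, and $\psi_{n_l}$ rejects $q_\eta$ with probability at least $1-2/l$.

\ppart{b}
Take any law with $p=\Prob(Y_i=0)\in(0,1)$, and let $F_0$ be its conditional law of $X_i$ given $Y_i=0$.
Given $\epsilon>0$, replace the far right tail of $F_0$ by a Pareto tail of small mass, obtaining a law $F$ within $\epsilon$ of $F_0$ in total variation.
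Consider the logit model $q(x)=1/(1+e^{u+vx})$ with $1/(1+e^u)=p$ and covariate law $F$.
As $v\downarrow0$, $q\to p$ pointwise.
By dominated convergence, the law of $(Z_i,Z_iX_i)$ converges in total variation to a law within $\epsilon$ of the one we started from.
Hence the power of $\psi$ at the starting law is at most $\alpha+n\epsilon$, and $\epsilon$ is arbitrary.
\end{proofof}

\end{document}
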